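# The Exact Cost of General Purpose Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

A machine is *general purpose* if, like Harrington's, it learns every computable function up to finitely many anomalies per conjecture. Case, Chen and Jain showed that such a machine can also predict every computable function with errors of density zero. On the other hand, Putnam's diagonal argument rules out a machine that predicts as well as every other machine on all data. The present paper determines exactly how close one machine can come to that ideal. The data are arbitrary, machines may toss coins, and a prediction that never arrives counts as wrong.

One general purpose machine has, on *every* data sequence, a frequency of correct predictions that is asymptotically at most $1/e$ below that of *every* other machine. Against a rival with a $K$-bit program, the additional shortfall after $n$ steps is $O(\sqrt{(K+\log n)/n})$. No machine achieves a constant below $1/e$. For binary data the exact constant is $(\ln 2)/2$.

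More generally, one may ask for accuracy $F(a)$ whenever some machine attains accuracy $a$. For effectively given convex nondecreasing $F$, this is possible iff
$$F(1)+\int_0^1 F(p)\,p^{-2}\,dp\le 1 .$$
If $a$ is known in advance, the best possible guarantee is the root $v\le 1$ of $v-v\ln v=a$. For computable functions observed through random noise, the finite-alphabet form of the inequality is necessary and sufficient without convexity, and deterministic machines suffice.

## 1 Introduction

In inductive inference a learner reads $f(0),\dots,f(t-1)$ and conjectures a program for $f$. Running the conjecture on $t$ yields a prediction of the next value, if the computation halts. The learner's *accuracy* is the frequency with which this prediction arrives and is right.

Is there a best learner? Putnam [Put63] answered no for machines that always predict: such a machine fails on a computable sequence built from its own predictions. Positive results have therefore given something up. One can compete with an effectively listed class of *total* predictors [BF72, CL06], such as the primitive recursive ones treated by Leshem [Les26], but no such list contains them all. Solomonoff's predictor [Sol64] covers all computable sources, but its conditional probabilities are not even lower semicomputable [LH15]. Sterkenburg [Ste26] gives a recent account of this impasse.

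General purpose learners suggest a way forward, since their conjectures may diverge. Case, Chen and Jain [CCJ01, Theorem 28] built one whose near future errors have density zero on every computable function. They asked what other useful properties such a learner can have. Their theorem requires that some program fit the data perfectly. We remove that requirement and compare a learner with all other learners on all data.

Suppose the data take $q$ values, where $q=\infty$ is allowed. Call the worst asymptotic shortfall of a learner's accuracy, over all data and all rivals, its *cost*. Blind guessing has cost $1-1/q$, and Putnam's argument shows that a machine that always predicts does no better. A fixed mixture of all machines secures only a fraction of each rival's accuracy, and these fractions tend to zero. We know of no earlier bound below $1-1/q$.

Our main result is that the least cost is exactly $1/e$ for $3\le q\le\infty$, and exactly $(\ln 2)/2$ for $q=2$ (Corollary 20 in Section 5). The optimal learner is general purpose. Its rivals may toss coins and diverge, so it belongs to the class with which it competes.

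Behind these constants is a single inequality that limits all guarantees of the form "accuracy $F(a)$ whenever $a$ is attainable" (Corollary 9 in Section 3). For convex $F$ it is the only obstacle (Theorem 15 in Section 5). It also shows that errors of density zero on the computable functions have a steep price: any machine with that property can be ruined by an arbitrarily low rate of random noise (Corollary 10).

We next determine how much it helps to know the attainable accuracy in advance (Theorem 11 in Section 4 and Corollary 21). A small rate $\gamma$ of corrupted data forces an error rate of about $\sqrt{2\gamma}$. On binary data, a learner can be sure to beat a coin iff $\gamma<(1-\ln 2)/2\approx 0.153$. Finally, we characterize what deterministic learners can achieve under random noise (Theorem 23).

Several ingredients have earlier sources. Markets in which programs trade appear in [GBC+16] and [ODC23], with competitors that are total. The estimate on multiplicative growth in Claim 18 is that of [CMS07]. Selling a fixed stock along a rising price schedule is the method of one-way trading [EFKT01]. The constant $1/e$ and the curve $v-v\ln v$ occur in the prophet inequality of Hill and Kertz [HK83], and $1/e$ also occurs in pricing without priors [BS08]. What is added here is a market whose accounts remain lower semicomputable when the competitors diverge, together with matching lower bounds against every machine.

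The precise definitions come next.

## 2 Notation and Preliminaries

We write $N$ for the natural numbers and $\varphi_i$ for the partial function computed by program $i$ in an acceptable programming system. SEG is the set of finite sequences over $N$, and $\Lambda$ is the empty sequence. For $\sigma\in\mathrm{SEG}$, $|\sigma|$ is its length and $\sigma y$ is its extension by $y$. The segment $f[n]$ consists of $f(0),\dots,f(n-1)$. We put $z^+=\max(z,0)$. Computable reals and computable real functions have their usual meaning; in particular, the latter are continuous.

Throughout, $q\in\{2,3,\dots\}\cup\{\infty\}$ and $1/\infty=0$. Let $A_q=\{y\in N\mid y<q\}$. *Data over $A_q$* means any function $f:N\to A_q$, computable or not.

### 2.1 Learners and Predictors

**Theorem 1** (Harrington; see [CS83]). *There is a computable $\mathbf H:\mathrm{SEG}\to N$ such that, for every computable $f$ and all sufficiently large $n$, $\varphi_{\mathbf H(f[n])}$ differs from $f$ at only finitely many arguments.*

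**Definition 2.**

(a) A *learner* is a probabilistic algorithm that, on each $\sigma\in\mathrm{SEG}$, outputs a program. It is *general purpose* if it has the property of $\mathbf H$ above for every outcome of its coin tosses.

(b) A *predictor* is a function $P(y\mid\sigma)\ge0$ with $\sum_y P(y\mid\sigma)\le1$ that is lower semicomputable. The last condition means that the relation $r<P(y\mid\sigma)$, for rational $r$, is r.e.

(c) A learner $\mathbf M$ induces the predictor $P_{\mathbf M}(y\mid\sigma)=\Pr[\varphi_{\mathbf M(\sigma)}(|\sigma|){\downarrow}=y]$. A computable function $g$ induces the predictor that gives probability $1$ to $g(|\sigma|)$.

Fix a standard enumeration $P_0,P_1,\dots$ of all predictors, in which a predictor with a $K$-bit program has an index at most $2^{K+O(1)}$ (see [LV19]). Each $P_i$ is the limit of nonnegative rational approximations $P_{i,s}$ that are uniformly computable and nondecreasing in $s$.

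The next proposition allows us to work with predictors from now on.

**Proposition 3.** *Let $P$ be a predictor.*

*(a) Some general purpose learner $\mathbf M$ satisfies $P_{\mathbf M}(y\mid\sigma)\ge P(y\mid\sigma)-2^{-|\sigma|-1}$ for all $y,\sigma$.*

*(b) Some deterministic general purpose learner predicts $y$ on $\sigma$ whenever $P(y\mid\sigma)>1/2$.*

PROOF. In both parts the conjecture on $\sigma$ follows $\mathbf H(\sigma)$ at all arguments other than $|\sigma|$. So the learner is general purpose.

For (a), let $D=2^{|\sigma|+1}$. Call $(y,l)$ a *ticket* if $l\ge1$ is an integer and $l/D<P(y\mid\sigma)$. There are at most $D$ tickets, and at least $D\cdot P(y\mid\sigma)-1$ of them carry $y$. The learner draws $r$ uniformly from $\{1,\dots,D\}$. At $|\sigma|$, its conjecture enumerates the tickets and returns the value $y$ of the $r$-th, if there is one.

For (b), the conjecture searches for a $y$ with $P(y\mid\sigma)>1/2$. There is at most one. □

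**Definition 4.** Let $U$ be a predictor.

(a) $\mathrm{acc}_n(U,f)=\frac1n\sum_{t<n}U(f(t)\mid f[t])$, and $\mathrm{acc}(U,f)=\liminf_n\mathrm{acc}_n(U,f)$.

(b) The *cost* of $U$ over $A_q$ is
$$\sup_{P,f}\ \limsup_n\ \big(\mathrm{acc}_n(P,f)-\mathrm{acc}_n(U,f)\big),$$
where $P$ ranges over predictors and $f$ over data over $A_q$.

(c) A *profile* is a nondecreasing $F:[1/q,1]\to[0,1]$. Its *load* is
$$\mathrm{load}_q(F)=F(1)+\int_{1/q}^1\frac{F(p)}{p^2}\,dp .$$

(d) $U$ *guarantees* $F$ over $A_q$ if $\mathrm{acc}(P,f)\ge a$ implies $\mathrm{acc}(U,f)\ge F(a)$, for all $P$, all data $f$ over $A_q$ and all $a\in[1/q,1]$.

These notions apply to learners and computable functions through the predictors they induce. Accuracy is defined as an expectation. If a learner uses fresh coins on each segment then, for each fixed $f$, its actual frequency of success is $\mathrm{acc}_n+o(1)$ almost surely.

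## 3 What Noise Costs Every Machine

A learner that trusts a moderately accurate program spends probability that it cannot recover when a better program turns up. This section measures that loss. In this section and the next, $U$ is a fixed predictor and $Q\ge2$ is finite.

**Definition 5.** A *pattern* is a finite or infinite sequence of pairs $(g(t),p_t)$, with *center* $g(t)\in A_Q$ and rational *level* $p_t\in[1/Q,1]$. It generates random data $f$ with independent values. The value $f(t)$ equals $g(t)$ with probability $p_t$, and equals each other member of $A_Q$ with probability $(1-p_t)/(Q-1)$.

When all levels equal $p$, we call $f$ a *$p$-copy* of $g$. We use this term for real $p$ too.

For a position $t$ of a pattern $\pi$, define
$$\mathrm{hit}_t=\mathbb E\,U(f(t)\mid f[t]),\qquad \mathrm{mass}_t=\mathbb E\sum_{y<Q}U(y\mid f[t]),\qquad \mathrm{waste}_t=\mathrm{mass}_t-\frac{\mathrm{hit}_t}{p_t}.$$
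These depend only on the first $t+1$ pairs of $\pi$. For an interval $J$, let $\mathrm{hit}_J(\pi)$, $\mathrm{mass}_J(\pi)$ and $\mathrm{waste}_J(\pi)$ be their averages over $t\in J$.

Since $f(t)$ is independent of $f[t]$,
$$\mathrm{waste}_t=\mathbb E\sum_{y<Q}U(y\mid f[t])\Big(1-\frac{\Pr[f(t)=y]}{p_t}\Big),$$
and every coefficient here is nonnegative. Thus hit and waste lie in $[0,1]$ and are lower semicomputable, uniformly in the pattern. At level $1$ their sum is at most $1$.

**Lemma 6.** *Suppose a finite pattern $\pi$ ends with a block $J$ of constant level $p$, and $p'\in(p,1]$ is rational. Then that block can be replaced by one of level $p'$ so that the resulting pattern $\pi'$ satisfies*
$$\mathrm{waste}_J(\pi')\ \ge\ \mathrm{waste}_J(\pi)+\Big(\frac1p-\frac1{p'}\Big)\mathrm{hit}_J(\pi).$$

PROOF. Let $\rho(p)=(Qp-1)/(Q-1)$. A value of level $p$ is obtained by keeping the center with probability $\rho(p)$ and otherwise drawing uniformly from $A_Q$. When two such operations are composed, their keeping probabilities multiply.

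Choose the new centers on $J$ independently, by applying this operation to the old centers with keeping probability $\rho(p)/\rho(p')$. Averaged over this choice, $\pi'$ generates the same distribution as $\pi$. Hit and mass are expectations of fixed functions of $f$. Hence the average of $\mathrm{waste}_J(\pi')$ is $\mathrm{mass}_J(\pi)-\mathrm{hit}_J(\pi)/p'$, which is the right-hand side. Some choice attains at least the average. □

**Theorem 7.** *Let $1/Q\le p_1<\dots<p_k=1$ be rational, and let $a_1,\dots,a_k\in[0,1]$. Suppose that, for each $j$ and each computable $g:N\to A_Q$, a $p_j$-copy $f$ of $g$ almost surely satisfies $\mathrm{acc}(U,f)\ge a_j$. Then*
$$a_k+\sum_{j<k}a_j\Big(\frac1{p_j}-\frac1{p_{j+1}}\Big)\le1 .$$

PROOF. Put $w_j=\sum_{l<j}a_l(1/p_l-1/p_{l+1})$.

**Claim 8.** *Let $j\le k$ and $\delta>0$. Every finite pattern $\pi$ has a computable infinite extension, of level $p_j$ beyond $\pi$, in which $\mathrm{waste}_{[|\pi|,n)}>w_j-\delta$ for infinitely many $n$.*

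PROOF. For $j=1$ this holds because waste is nonnegative. Assume it for some $j<k$, and consider the extension it gives for $\pi$ and $\delta$. Let $g$ be its computable sequence of centers.

Since $p_j<1$, a $p_j$-copy of $g$ gives positive probability to every string over $A_Q$ of length $|\pi|$. The distribution generated by the extension is therefore absolutely continuous with respect to that of the $p_j$-copy. So $\mathrm{acc}(U,f)\ge a_j$ almost surely under the extension too. By Fatou's lemma, $\mathrm{hit}_{[|\pi|,n)}>a_j-\delta$ for all large $n$.

Apply Lemma 6 at those $n$ where both the waste bound and the hit bound hold. We obtain arbitrarily long blocks of level $p_{j+1}$ that extend $\pi$ and have waste greater than $w_{j+1}-Q\delta$.

Now fix any rational $r<w_{j+1}$. Since $\pi$ and $\delta$ were arbitrary, every finite pattern can be extended by arbitrarily long blocks of level $p_{j+1}$ with waste greater than $r$. Such blocks can be found by search, because waste is lower semicomputable. Starting from any given pattern, append them one after another, making the $m$-th block at least $m$ times as long as everything before it. The resulting pattern is computable, and the upper limit of its average waste is at least $r$. Taking $r$ close to $w_{j+1}$ gives the claim for $j+1$. □ (Claim 8)

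Use the claim with $j=k$ and the empty pattern. All levels are $1$, so the data are a single computable function, and the lower limit of the average hit is at least $a_k$. Hit and waste sum to at most $1$. Hence $a_k+w_k-\delta\le1$ for every $\delta>0$. □ (Theorem 7)

For finite $q$, say that $U$ *meets $F$ under random noise* if, for every computable $g:N\to A_q$ and every $p\in[1/q,1]$, a $p$-copy $f$ of $g$ over $A_q$ almost surely satisfies $\mathrm{acc}(U,f)\ge F(p)$.

**Corollary 9.** *If some predictor guarantees a profile $F$ over $A_q$, then $\mathrm{load}_q(F)\le1$. For finite $q$, it is enough that some predictor meets $F$ under random noise.*

PROOF. A $p$-copy $f$ of $g$ has $\mathrm{acc}(g,f)=p$ almost surely. So under either hypothesis Theorem 7 applies with $a_j=F(p_j)$. Here we take $Q=q$ if $q$ is finite, and any $Q$ otherwise. Take $p_1=1/Q$ and let the mesh tend to zero. Since $F$ is monotone, the sums converge, giving $F(1)+\int_{1/Q}^1F(p)p^{-2}dp\le1$. If $q=\infty$, let $Q\to\infty$. □

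The next corollary applies in particular to the machine of [CCJ01, Theorem 28].

**Corollary 10.** *Suppose $\mathrm{acc}(U,g)=1$ for every computable binary $g$. Let $p\in[1/2,1)$ be rational and let $\varepsilon>0$. Then, for some computable binary $g$, a $p$-copy $f$ of $g$ satisfies $\mathrm{acc}(U,f)<\varepsilon$ with positive probability.*

PROOF. Otherwise Theorem 7, with levels $p$ and $1$, gives $1+\varepsilon(1/p-1)\le1$. □

## 4 Predicting When the Attainable Accuracy Is Known

Theorem 7 exploits the learner's ignorance of the noise rate. We now show that a promise about the overall rate leaves a substantial cost, because the local rate can still vary.

The function $v\mapsto v-v\ln v$ increases from $0$ to $1$ on $(0,1)$. Let $v(a)$ be its inverse.

**Theorem 11.** *Let $0<a<1$ and $b>\max(1/q,v(a))$. For every predictor $U$ there are a computable $g:N\to A_q$ and data $f$ over $A_q$ such that $\mathrm{acc}(g,f)\ge a$ and $\mathrm{acc}(U,f)<b$.*

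PROOF. Choose a rational $u$ with $\max(1/q,v(a))<u<\min(b,1)$, and a finite $Q\le q$ with $1/Q\le u$. For rational levels $u=p_1<\dots<p_k=1$, put
$$\mu_j=u\Big(\frac1{p_j}-\frac1{p_{j+1}}\Big)\quad(j<k),\qquad \mu_k=u .$$
These numbers sum to $1$. As the mesh tends to zero, $\sum_j\mu_jp_j$ tends to $u-u\ln u>a$. Fix levels for which $\sum_j\mu_jp_j>a$. Fix a rational $\delta\in(0,1)$ such that
$$b':=\delta+\frac{u+(k+1)\delta}{1-\delta}<b .$$

Let $j_1,j_2,\dots$ be independent with distribution $\mu$. By the strong law of large numbers, there is an integer $R_0$ such that, with probability at least $1-\delta$,
$$\sum_{r\le s}(p_{j_r}-a)\ge-R_0(1-a)\quad\text{for all }s. \tag{1}$$
Fix an integer $R\ge(R_0+1)/\delta$.

Call a nonempty pattern *admissible* if each of its nonempty initial segments has average level at least $a$. Let $\pi$ be admissible, of finite length $\ell$. A *tree over $\pi$* is a family of patterns $\pi_\alpha$, indexed by the strings $\alpha$ over $\{1,\dots,k\}$ of length at most $R$, such that:

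- $\pi_\Lambda$ is $\pi$ followed by $R_0\ell$ copies of the pair $(0,1)$;
- $\pi_{\alpha j}$ is $\pi_\alpha$ followed by a block of length $\ell$ and level $p_j$.

For nonempty $\alpha$, let $w(\alpha)$ and $h(\alpha)$ be the waste and hit on the last block of $\pi_\alpha$. List the nonempty $\alpha$ by length, and lexicographically within each length. For each in turn, write down $\lceil w(\alpha)/\delta\rceil$ and then $\lceil h(\alpha)/\delta\rceil$. Call the resulting vector the *score* of the tree. There are finitely many possible scores, and we compare them lexicographically.

A small hit cannot be recognized by search. We get around this by fixing an extremal score, much as the diagonalizations of [CCJ01] fix an extremal value that recurs infinitely often.

Let $Z(\pi)$ be the greatest score of a tree over a finite admissible extension of $\pi$, with $\pi$ itself allowed. Choose a finite admissible $\pi^*$ for which $z=Z(\pi^*)$ is least. Call a tree *extremal* if it is over an admissible extension of $\pi^*$ and has score $z$.

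**Claim 12.** *Given a finite admissible $\pi$ extending $\pi^*$, one can effectively find an extremal tree over an extension of $\pi$.*

PROOF. Extending a pattern cannot increase $Z$. So $Z(\pi)=z$, and such a tree exists. By the maximality of $z$, a tree over an admissible extension of $\pi$ is extremal iff every coordinate of its score is at least the corresponding coordinate of $z$. This condition is r.e., because $\lceil x/\delta\rceil\ge m$ means $x>\delta(m-1)$. □ (Claim 12)

**Claim 13.** *There is a string $\beta$ of length $R$ such that, in every extremal tree, $\pi_\beta$ is admissible and its average hit over all positions is at most $b'$.*

PROOF. In an extremal tree, for $|\alpha|<R$ and $j<k$,
$$w(\alpha(j+1))>w(\alpha j)+\Big(\frac1{p_j}-\frac1{p_{j+1}}\Big)h(\alpha j)-\delta. \tag{2}$$
Indeed, suppose this fails. Apply Lemma 6 to $\pi_{\alpha j}$, put the result in place of $\pi_{\alpha(j+1)}$, and rebuild the descendants of that node arbitrarily. The waste coordinate of the node increases and no earlier coordinate changes. This contradicts the maximality of $z$.

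Sum (2) over $j$, using $w(\alpha1)\ge0$ and $w(\alpha k)+h(\alpha k)\le1$. After multiplying by $u$ we get $\sum_j\mu_jh(\alpha j)\le u+k\delta$. The rounded values $\hat h(\alpha)=\delta\lceil h(\alpha)/\delta\rceil$ depend only on $z$, and they satisfy
$$\sum_j\mu_j\hat h(\alpha j)\le u+(k+1)\delta .$$

Thus the average of $\hat h$ along the random branch $j_1\cdots j_R$ has expectation at most $u+(k+1)\delta$. Conditioning on (1), we find a branch $\beta$ that satisfies (1) for $s\le R$ and along which this average is at most $(u+(k+1)\delta)/(1-\delta)$.

The $R_0\ell$ positions of level $1$, together with (1), make $\pi_\beta$ admissible. The positions of $\pi_\Lambda$ form at most a fraction $\delta$ of those of $\pi_\beta$. So the average hit of $\pi_\beta$ is at most $b'$. □ (Claim 13)

Start with $\pi^*$. Repeatedly find an extremal tree by Claim 12 and pass to its leaf $\pi_\beta$. This produces a computable infinite admissible pattern whose average hit is at most $b'$ infinitely often. Let $g$ be its sequence of centers, and let $f$ be generated by it.

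By the strong law, $\mathrm{acc}(g,f)\ge a$ almost surely. By Fatou's lemma, $\mathbb E\,\mathrm{acc}(U,f)\le b'<b$. Some $f$ therefore has both required properties. □ (Theorem 11)

## 5 Guarantees Achievable by General Purpose Learners

We now match the preceding bounds. On each segment, the learner has one unit of probability, which it sells to traders. A trader who owns a share $x$ has its predictor run with probability $x$. The price rises as the stock is sold, and the following lemma supplies the price schedule.

Let $F$ be a continuous profile with $\mathrm{load}_q(F)\le1$. Define
$$I(p)=\int_{1/q}^p\frac{F(u)}{u^2}\,du,\qquad \Gamma(c)=\max_{1/q\le p\le1}p\,(c-I(p))\quad(0\le c\le1).$$
Think of $\Gamma(c)$ as the revenue from selling the amount $c$. The function $\Gamma$ is convex, its slopes lie in $[0,1]$, and $\Gamma(0)=0$. Let $c_0=qF(1/q)$ if $q$ is finite, and let $c_0=0$ otherwise.

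**Lemma 14.**

*(a) Let $p\in[1/q,1]$ be positive and put $c=F(p)/p+I(p)$. Then $c\le1$, $\Gamma(c)=F(p)$, and the slopes of $\Gamma$ on $[0,c]$ are at most $p$.*

*(b) $c_0\le1$ and $\Gamma(c_0)=F(1/q)$.*

*(c) For each $c\in[c_0,1]$ there is a $p(c)\in[1/q,1]$ such that $\Gamma(c)\ge F(p(c))$ and the slopes of $\Gamma$ on $[0,c]$ are at most $p(c)$. One can take $p(1)=1$.*

PROOF. If $p$ attains the maximum defining $\Gamma(c)$, then $\Gamma$ has a supporting line of slope $p$ at $c$. So its slopes on $[0,c]$ are at most $p$.

(a) Since $F$ is nondecreasing, $I(u)-I(p)\ge F(p)(1/p-1/u)$ for all positive $u\in[1/q,1]$. Hence $u(c-I(u))\le F(p)$, with equality at $u=p$. The case $u=1$ gives $c\le F(1)+I(1)\le1$.

(b) For finite $q$, use (a) with $p=1/q$. For $q=\infty$, finiteness of the load forces $F(0)=0$.

(c) We have $\Gamma(1)\ge1-I(1)\ge F(1)$, which settles $c=1$. For $c<1$, let $p=p(c)$ attain the maximum. If $p=1/q$, then $\Gamma(c)\ge\Gamma(c_0)=F(p)$. Otherwise the left derivative of $u\mapsto u(c-I(u))$ at $p$ is nonnegative. That derivative is $c-I(p)-F(p)/p$, so $\Gamma(c)\ge F(p)$. □

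Call a profile *effective* if it is a computable function and its load is a computable real. For finite $q$ the second condition follows from the first. If $F$ is effective and has load at most $1$, then $pI(p)$ is computable; near $p=0$, use $0\le pI(p)\le p$. Hence $\Gamma$ is computable. For $p<1/q$ we read $F(p)$ as $F(1/q)$.

**Theorem 15.** *Let $F$ be an effective convex profile with $\mathrm{load}_q(F)\le1$. There is a predictor $U$ such that, for all data $f$ over $A_q$, all $i$ and all $n\ge1$,*
$$\mathrm{acc}_n(U,f)\ \ge\ F\left(\mathrm{acc}_n(P_i,f)-4\sqrt{\frac{\ln((i+2)(n+1))}{n}}\right)-\frac1n .$$

PROOF. A *trader* is a pair $\tau=(i,j)$ with $i\ge0$ and $j\ge1$. It represents $P_i$. Its *rate* is $\eta_\tau=2^{-j}$ and its *endowment* is $b_\tau=2^{-j}/((i+1)(i+2))$. The endowments sum to $1$.

For each trader $\tau$ and segment $\sigma$ we maintain three numbers, all initially $0$:

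- the wealth $W_\tau(\sigma)$ with which $\tau$ reaches $\sigma$;
- the share $x_\tau(\sigma)$ it has bought there;
- the amount $m_\tau(\sigma)$ it has paid there.

The stock disposed of at $\sigma$ is $c(\sigma)=c_0+\sum_\tau x_\tau(\sigma)$, where the part $c_0$ is reserved for uniform guessing. Fix a computable sequence $\tau_0,\tau_1,\dots$ in which every trader occurs infinitely often.

**Stage $s$**

Let $\tau=\tau_s=(i,j)$. Set $W_\tau(\Lambda)=b_\tau$. Treat all $\sigma$ by recursion on length, as follows.

1. With the updated $W_\tau(\sigma)$ and the current $c=c(\sigma)$, let
$$d=\min\big(\eta_\tau W_\tau(\sigma)-x_\tau(\sigma),\ 1-c\big).$$
2. Add $d$ to $x_\tau(\sigma)$, and add $\Gamma(c+d)-\Gamma(c)$ to $m_\tau(\sigma)$.
3. For each $y$, set
$$W_\tau(\sigma y)=W_\tau(\sigma)-m_\tau(\sigma)+x_\tau(\sigma)P_{i,s}(y\mid\sigma).$$

**End stage $s$**

The values at $\sigma$ after $s$ stages depend only on the initial segments of $\sigma$. They are obtained by finitely many applications of computable real functions, so they are uniformly computable reals.

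A purchase at $\sigma$ may occur long after purchases at extensions of $\sigma$. The next claim shows that it never uses money that has already been committed there.

**Claim 16.** *No stage decreases any of $W_\tau(\sigma)$, $x_\tau(\sigma)$, $m_\tau(\sigma)$. After every stage, $c(\sigma)\le1$ and $x_\tau(\sigma)\le\eta_\tau W_\tau(\sigma)$. The latter is an equality unless $c(\sigma)=1$.*

PROOF. The last two assertions hold initially. Assume them before a stage devoted to $\tau$, and let $\Delta(\sigma)$ be the change in $W_\tau(\sigma)$ during that stage. We show by induction on length that $\Delta(\sigma)\ge0$. This is clear for $\Lambda$.

Suppose $\Delta(\sigma)\ge0$. If $c=1$ in step 1, then $d=0$. Otherwise the first term of the minimum equals $\eta_\tau\Delta(\sigma)$. In both cases $0\le d\le\eta_\tau\Delta(\sigma)$. The new payment lies between $0$ and $d$, and the last term in step 3 has not decreased since the trader's previous stage. Hence
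$$\Delta(\sigma y)\ge\Delta(\sigma)-d\ge0 .$$

The choice of $d$ restores the last two assertions for $\tau$. They persist for the other traders, since $c(\sigma)$ does not decrease. □ (Claim 16)

Shares and payments are at most $1$, and $W_\tau(\sigma)\le1+|\sigma|$. So all three quantities converge. From now on the symbols denote their limits. For $y\in A_q$ define
$$U(y\mid\sigma)=F(1/q)+\sum_{\tau=(i,j)}x_\tau(\sigma)P_i(y\mid\sigma),$$
and let $U(y\mid\sigma)=0$ for other $y$. By Claim 16, $U$ is lower semicomputable and $\sum_yU(y\mid\sigma)\le c(\sigma)\le1$. Thus $U$ is a predictor.

Fix $f$ and $n$. Put $c_t=c(f[t])$, let $p_t=p(c_t)$ be as in Lemma 14(c), and let $\bar p=\frac1n\sum_{t<n}p_t$. For $\tau=(i,j)$, taking limits in step 3 gives
$$W_\tau(f[t+1])=W_\tau(f[t])-m_\tau(f[t])+x_\tau(f[t])\,P_i(f(t)\mid f[t]). \tag{3}$$

**Claim 17.** $\mathrm{acc}_n(U,f)\ge F(\bar p)-1/n$.

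PROOF. The payments at $f[t]$ telescope. By Lemma 14(b) and the continuity of $\Gamma$, their total is $\Gamma(c_t)-F(1/q)$. Summing (3) over all traders and all $t<n$ gives
$$0\le\sum_\tau W_\tau(f[n])=1+\sum_{t<n}\big(U(f(t)\mid f[t])-\Gamma(c_t)\big).$$
Now $\Gamma(c_t)\ge F(p_t)$ by Lemma 14(c), and $\sum_{t<n}F(p_t)\ge nF(\bar p)$ by convexity. □ (Claim 17)

**Claim 18.** *Let $L=\ln((i+2)(n+1))$. Then $\bar p\ge\mathrm{acc}_n(P_i,f)-4\sqrt{L/n}$.*

PROOF. We may assume $L/n\le1/4$, since otherwise the right-hand side is negative. Choose $j\ge1$ so that $\eta=2^{-j}$ satisfies $\sqrt{L/n}\le\eta<2\sqrt{L/n}$, and let $\tau=(i,j)$. Write $W_t$ and $x_t$ for this trader's wealth and share at $f[t]$. Let $y_t=P_i(f(t)\mid f[t])$.

By the slope bound in Lemma 14(c), the trader has paid at most $p_tx_t$ at $f[t]$. So (3) yields
$$W_{t+1}\ge W_t+x_t(y_t-p_t)\ge W_t\big(1+\eta(y_t-p_t)\big).$$
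For the second inequality there are two cases. If $c_t<1$, then $x_t=\eta W_t$. If $c_t=1$, then $x_t\le\eta W_t$ and $y_t-p_t=y_t-1\le0$.

We have $W_0=b_\tau$ and $W_n\le n+1$. Since $\ln(1+z)\ge z-z^2$ for $|z|\le1/2$, it follows that
$$\eta n\big(\mathrm{acc}_n(P_i,f)-\bar p\big)-\eta^2n\ \le\ \ln\frac{n+1}{b_\tau}\ \le\ 2L .$$
The last step uses $2^j\le\sqrt n$. Therefore $\mathrm{acc}_n(P_i,f)-\bar p\le\eta+2L/(\eta n)\le4\sqrt{L/n}$. □ (Claim 18)

Since $F$ is nondecreasing, Claims 17 and 18 give the stated bound. □ (Theorem 15)

By Proposition 3(a), a general purpose learner satisfies the same bound with $2/n$ in place of $1/n$. Letting $n\to\infty$ and recalling Corollary 9, we obtain the following.

**Corollary 19.** *An effective convex profile $F$ is guaranteed over $A_q$ by some learner iff $\mathrm{load}_q(F)\le1$. The learner can be taken to be general purpose.*

For example, over $N$ one learner attains accuracy $a^2/2$ whenever any learner attains $a$. Over a finite $A_q$, the largest fixed fraction of every rival's accuracy that can be guaranteed is exactly $1/(1+\ln q)$.

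**Corollary 20.** *The least cost of a learner over $A_q$ is $1/e$ if $3\le q\le\infty$, and $(\ln2)/2$ if $q=2$. It is attained by a general purpose learner.*

PROOF. Let $F_r(p)=(p-r)^+$. Direct integration gives
$$\mathrm{load}_q(F_r)=\ln(1/r)\quad(1/q\le r\le1,\ r>0),$$
$$\mathrm{load}_2(F_r)=1+\ln2-2r\quad(0\le r\le1/2).$$
Note that $1/3<1/e$. So in each case the load is $1$ at the stated constant and exceeds $1$ for slightly smaller $r$.

A learner of cost at most $r$ guarantees $F_r$, so Corollary 9 gives the lower bound. Theorem 15 and Proposition 3(a) give the upper bound. □

**Corollary 21.** *Let $a\in(1/q,1)$ be computable. The greatest accuracy that one learner can ensure, on all data over $A_q$ on which some predictor has accuracy at least $a$, is $\max(1/q,v(a))$. The value is the same if the promise is that a computable function agrees with the data on a set of lower density at least $a$.*

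PROOF. Theorem 11 shows that no greater value is possible under either promise. Let $v=v(a)$. If $v\le1/q$, guess uniformly. Otherwise apply Theorem 15 to $F(p)=(p-v)^+/\ln(1/v)$. This profile has load $1$, and $F(a)=v$. □

Since $v(a)>1/2$ iff $a>(1+\ln2)/2$, this gives the binary threshold stated in Section 1. Also $1-v(1-\gamma)\sim\sqrt{2\gamma}$ as $\gamma\to0$. Proposition 3(b) at most doubles the error rate, so for deterministic learners too the optimal error rate has order $\sqrt\gamma$.

The upper bound extends to the near future windows of [CCJ01].

**Corollary 22.** *Fix $m\ge1$, and count a conjecture on $f[t]$ as successful only if it computes all of $f(t),\dots,f(t+m-1)$. With accuracy redefined in this way, some general purpose learner has cost at most $1/e$ against all learners.*

PROOF. For $r<m$, let $f_r(0)$ code $f[r]$, and let $f_r(s+1)$ code the tuple $(f(r+sm),\dots,f(r+sm+m-1))$. The segments $f[r+sm]$ and $f_r[s+1]$ determine each other effectively. So every learner induces a predictor for the coded sequences, whose successes are that learner's successful windows.

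Let $U$ be the predictor of Theorem 15 for $q=\infty$ and $F_{1/e}$. On $f[r+sm]$, use the construction of Proposition 3(a) with $U$ on $f_r[s+1]$, letting the ticket supply all $m$ values. The shortfall is at most $1/e+o(1)$ on each residue class $r$, and hence overall. □

Finally, under random noise neither coins nor convexity are needed.

**Theorem 23.** *Let $q$ be finite and let $F$ be a computable profile. The following are equivalent.*

*(a) $\mathrm{load}_q(F)\le1$.*

*(b) Some deterministic general purpose learner meets $F$ under random noise.*

*(c) Some learner meets $F$ under random noise.*

PROOF. Clearly (b) implies (c), and (c) implies (a) by Corollary 9. Assume (a).

Divide $N$ into consecutive intervals of lengths $1,2,3,\dots$. If $t$ is the $r$-th member of the interval of length $k$, put $\theta_t^*=k\big(\Gamma(r/k)-\Gamma((r-1)/k)\big)$. Compute a rational price $\theta_t\ge0$ with $\theta^*_t-1/k\le\theta_t\le\theta^*_t$.

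Given $p$, take $c$ as in Lemma 14(a). The first $\lfloor kc\rfloor$ prices in the interval of length $k$ are at most $p$, and their sum is at least $kF(p)-2$. Hence
$$\liminf_n\ \frac1n\sum_{t<n,\ \theta_t\le p}\theta_t\ \ge\ F(p). \tag{4}$$

Enumerate without repetition the pairs $(i,t)$ such that $\varphi_i$ converges on $0,\dots,t$, with $(i,t)$ listed before $(i,t+1)$. Programs *claim* segments as this enumeration proceeds. The *balance* of $i$ at $\sigma$ is the sum of $\mathbf 1[\varphi_i(s)=\sigma(s)]-\theta_s$ over those $s<|\sigma|$ for which $i$ has claimed $\sigma[s]$.

When $(i,t)$ appears, $i$ claims every still unclaimed $\sigma$ of length $t$ such that:

(i) $t\ge2^i$;

(ii) $\varphi_i$ agrees with $\sigma$ in at least $t\theta_t-t^{2/3}$ places;

(iii) the balance of $i$ at $\sigma$ is at least $-4t^{2/3}$.

By that time, all claims of $i$ on shorter segments are settled. The prediction on $\sigma$ is $\varphi_i(|\sigma|)$ if $i$ claims $\sigma$, and is undefined if no program does. Proposition 3(b) turns this into a deterministic general purpose learner.

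Consider any $f$. By (iii), every balance at $f[n]$ is at least $-4n^{2/3}-1$. By (i), at most $1+\log_2n$ of these balances are nonzero. So the number of correct predictions before $n$ is at least
$$\sum_{t<n,\ f[t]\text{ claimed}}\theta_t\ -\ o(n). \tag{5}$$

Now let $f$ be a $p$-copy of $g=\varphi_i$. Whether $i$ claims $f[s]$ depends only on $f[s]$. By Azuma's inequality and the Borel–Cantelli lemma, almost surely the sum of $\mathbf 1[g(s)=f(s)]-p$ is $o(t^{2/3})$, both over all $s<t$ and over those $s<t$ at which $i$ claims.

It follows that, for large $t$, condition (ii) holds for $i$ at $f[t]$ if $\theta_t\le p$, and fails if $\theta_t>p+2t^{-1/3}$. The balance of $i$ at $f[t]$ is therefore at least $-3t^{2/3}-o(t^{2/3})$, so (iii) holds for large $t$. Thus, for all large $t$ with $\theta_t\le p$, the segment $f[t]$ is claimed, either by $i$ or earlier by another program. By (4) and (5), the accuracy is at least $F(p)$. □

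## 6 Conclusions

No machine predicts as well as all others, but one general purpose machine stays within $1/e$ of all others on all data, and this constant cannot be improved. The load inequality describes the available tradeoffs exactly for effective convex profiles on arbitrary data, and for all computable profiles under random noise. Errors of density zero on the computable functions lie at one extreme of these tradeoffs, where no tolerance for noise is left.

Two questions remain open. For nonconvex profiles on arbitrary data, Corollary 9 and Theorem 11 give necessary conditions but no characterization. For deterministic learners on arbitrary data, we have determined the optimal error rate at a known noise level only within a factor of two.
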